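# Payoff-Aware Prediction of Population Game Dynamics beyond Payoff Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

In Riemannian game dynamics, an unknown metric converts payoffs into population motion. Wang, Wang, Li and Xu showed that transitions sampled at interval $\delta$ predict one step under a new payoff with error $O(\delta^2)$, provided that the training payoffs cover the new one at every state. Over a fixed horizon this amounts to a first-order bound. We show that both the order and the need for coverage are governed by the curl $\eta$ of the metric. Under their uniform coverage condition, with no smoothness beyond Lipschitz continuity, we predict the entire trajectory with error $O(\delta^2+\eta\delta)$, and this rate is optimal. Hessian metrics, including those of the replicator and projection dynamics, have $\eta=0$. We also replace payoff coverage by a weaker condition on chords of the training trajectories. A single strongly concave potential game gives error $O(\delta^2+\eta)$ for every new payoff and any number of strategies. For Hessian metrics on a convex domain, any single game with finitely many equilibria gives consistent prediction.

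## 1 Introduction

In a population game, many agents distribute themselves over $K$ strategies and move in response to payoffs. A planner who changes tolls or rewards would like to know the resulting path in advance, using only records taken under earlier payoffs. Wang, Wang, Li and Xu [1] formalized this task for the dynamics $\dot x=C_\star(x)u(x)$, where the payoff $u$ is known and the response $C_\star$ is unknown.

Their main theorem [1, Theorem 4.3] assumes that, at every state, the new payoff vector is a combination of training payoff vectors with coefficients of size $\gamma_w$. It bounds the error of one step of length $\delta$ by $B_\star(1+\gamma_w)\delta^2$. Their Corollary 4.4 covers all new payoffs when the training payoffs span the tangent space uniformly.

This leaves two questions. Adding up $T/\delta$ one-step errors gives only order $\delta$ over a horizon $T$. Must the errors add up? Uniform coverage also requires at least $K-1$ training games, yet the three-strategy congestion experiments in [1] succeed with one. Is coverage needed?

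We answer both questions in terms of the curl of the metric $C_\star^{-1}$. The error of a predicted trajectory is controlled by a line integral of the metric error, which can be much smaller than the metric error itself. The data control this integral along training trajectories. Stokes' theorem transfers the control to other curves, at a cost proportional to the curl.

We take the response to be positive definite and let each training payoff be observed from every state. Our contributions are the following.

- We extend the theorem of [1] to a weaker coverage condition, based on chords, and to whole trajectories (Theorem 4.1).
- We prove a second-order trajectory bound under chord coverage (Theorem 4.2). Under the uniform coverage condition of [1] it reads $O(\delta^2+\eta\delta)$ (Corollary 4.3).
- We give two guarantees that use one training game and no coverage assumption (Theorems 4.4 and 4.5).
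- We prove that the rate $\delta^2+\eta\delta$ is optimal and that small curl is necessary for these gains in the worst case (Theorem 4.6).

## 2 Related Work

**Population games and Hessian dynamics.** Riemannian game dynamics are due to Mertikopoulos and Sandholm [2]. When the metric is a Hessian $\nabla^2h$, they take the integrated form $\frac{d}{dt}\nabla h(x_t)=u(x_t)$ [2, 3]. Gunasekar, Woodworth and Srebro [4] discuss the integrability condition that separates these metrics from general ones. Our chord identity (Lemma A.2) is motivated by differentiating the continuous-time regret identity of regularized learning (see [5]) with respect to the initial state. Theorem 4.5 uses a lemma of Hartman and Nirenberg [6] on degenerate Hessians.

**Learning dynamics from sampled trajectories.** The closest work is [1], whose problem and constants we adopt. Zhu et al. [7] analyze the bias caused by training through a numerical integrator. Schötz [8] gives minimax estimators of a single vector field. Schötz and Siebel [9] show by a periodic construction that even the exact time-$\delta$ map determines a Lipschitz field only to order $\delta$. A second-order bound therefore cannot be obtained just by estimating each training field and then using coverage. Our lower bounds adapt their periodic construction to several payoffs sharing one metric.

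## 3 Preliminaries

**Notations.** Let $d=K-1$, and let the columns of $U$ be an orthonormal basis of the tangent space of the simplex. We replace states $x$ and payoffs $u$ by $U^\top x$ and $U^\top u$. This preserves distances between states, and interior Nash equilibria become the zeros of $u$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\operatorname{aco}S$ for the closed convex hull of $S\cup(-S)$.

### 3.1 Population Games and Dynamics

A *payoff* is an $L_u$-Lipschitz map $u:\mathbb R^d\to\mathbb R^d$ with $|u|\le\Lambda$. The class $\mathcal C$ of *responses* consists of the $L_C$-Lipschitz fields of symmetric matrices on $\mathbb R^d$ with $mI\preceq C\preceq MI$, where $m>0$. Put
$$L=L_C\Lambda+ML_u,\qquad B_\star=\tfrac12M\Lambda L .$$
Each field $Cu$ is $L$-Lipschitz and bounded by $M\Lambda$. Objects given on a compact convex set extend to $\mathbb R^d$ with the same constants, by composition with the nearest-point projection. For the true response $C_\star\in\mathcal C$, write $f^u=C_\star u$, and let $\Psi^u_t$ be its flow.

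Fix a compact set $\mathcal X$ of interior states and an open set $\Omega\supset\mathcal X$. For $C\in\mathcal C$ with metric $G=C^{-1}$, define
$$\operatorname{curl}(C)=\operatorname*{ess\,sup}_{x\in\Omega}\ \sup_{|a|=|b|=1}\big|(\partial_aG)(x)\,b-(\partial_bG)(x)\,a\big| .$$
This number is always at most $2L_C/m^2$. It vanishes exactly when $G$ is locally a Hessian on $\Omega$. The replicator and projection dynamics have zero curl, since their metrics are the Hessians of the negative entropy and of $|x|^2/2$.

### 3.2 The Prediction Problem

Let $\mathcal V$ be a family of known training payoffs, and let $w$ be the new payoff.

**Assumption 3.1.** The set $\mathcal X$ is forward invariant under $\Psi^u$ for every $u\in\mathcal V\cup\{w\}$. The data are the transitions $\Psi^v_\delta(x)$ for $v\in\mathcal V$ and $x\in\mathcal X$.

This is the population-level setting of [1], with two differences. Their analysis permits a singular $C_\star$, and it permits the set of observed payoffs to vary with the state. Here their conditional training distribution $\mathcal D_{\rm tr}(\cdot\mid x)$ may be any distribution on $\mathcal V$, with arbitrary dependence on $x$. Finite data are treated in Section 4.3.

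Throughout, Assumption 3.1 holds, $0<\delta\le1\le T$, and $\delta\le\tau\le T$. Given $x_0\in\mathcal X$, we want to predict the trajectory $\Gamma=\{\Psi^w_t(x_0):0\le t\le T\}$. The letter $c$ denotes constants that depend only on $m,M,L_C,\Lambda,L_u,T$. In particular, they do not otherwise depend on $K$.

## 4 Learning Riemannian Dynamics from Chords

### 4.1 Learning Procedure

For a candidate $\hat C\in\mathcal C$, let $\hat\Psi^u_t$ be the flow of $\hat f^u=\hat Cu$. Define
$$\varepsilon=\frac1\delta\sup_{v\in\mathcal V,\,x\in\mathcal X}\big|\hat\Psi^v_\delta(x)-\Psi^v_\delta(x)\big|,\qquad \eta=\max\{\operatorname{curl}(\hat C),\operatorname{curl}(C_\star)\},$$
$$\operatorname{Err}(w,x_0)=\sup_{0\le t\le T}\big|\hat\Psi^w_t(x_0)-\Psi^w_t(x_0)\big| .$$

**Least-curl fit.** Our estimator minimizes $\operatorname{curl}(\hat C)$ over all $\hat C\in\mathcal C$ with $\varepsilon=0$. A minimizer exists: under locally uniform convergence, $\mathcal C$ is compact, the constraint is closed, and the curl is lower semicontinuous. Since $C_\star$ is feasible, the least-curl fit has
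$$\varepsilon=0,\qquad\eta=\operatorname{curl}(C_\star).$$
It needs no knowledge of $w$ or of the true curl. The results below hold for every $\hat C\in\mathcal C$, in terms of its own $\varepsilon$ and $\eta$.

**Chords.** Define
$$\chi^v_t(x)=\frac{\Psi^v_t(x)-x}{t},\qquad \mathcal H_\tau(x)=\big\{\chi^v_t(x):v\in\mathcal V,\ t\in\{\delta,2\delta,\dots\},\ t\le\tau\big\}.$$
Chords are observable. One payoff supplies only one velocity at $x$, but its chords can span $\mathbb R^d$.

### 4.2 Theoretical Analysis

**Prediction in covered directions.** We first show that chords can stand in for missing training payoffs.

**Theorem 4.1.** *Let $\varepsilon=0$. Suppose that, for every $x\in\Gamma$,*
$$f^w(x)\in\gamma\operatorname{aco}\{f^v(x):v\in\mathcal V\}+\gamma'\operatorname{aco}\mathcal H_\tau(x).$$
*If $\gamma'>0$, suppose also that $\mathcal X$ contains the $\delta$-neighborhood of $\Gamma$. Then, for $t\le T$,*
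$$\big|\hat\Psi^w_t(x_0)-\Psi^w_t(x_0)\big|\le\Big[\gamma(B_\star\delta+c\delta^2)+c\gamma'(\delta+\eta\tau)\Big]\frac{e^{Lt}-1}{L}.$$

The hypothesis of [1, Theorem 4.3] is
$$w(x)=\mathbb E_{v\sim\mathcal D_{\rm tr}(\cdot\mid x)}[\rho_x(v)v(x)],\qquad \mathbb E[\rho_x(v)^2]\le\gamma_w^2\qquad(x\in\mathcal X).\tag{1}$$
It implies ours with $\gamma'=0$ and $\gamma=\sup_x\mathbb E|\rho_x|\le\gamma_w$. At $t=\delta$ we recover their bound, with leading constant $B_\star\gamma$ in place of $B_\star(1+\gamma_w)$.

**Second-order prediction.** When the chords span all directions, the one-step errors cancel up to a curl term. This is our main result.

**Theorem 4.2.** *Suppose that, for some $\kappa>0$,*
$$\sup_{\chi\in\mathcal H_\tau(x)}|\langle\xi,\chi\rangle|\ge\kappa|\xi|\qquad\text{for all }x\in\Gamma,\ \xi\in\mathbb R^d.\tag{2}$$
*Then*
$$\operatorname{Err}(w,x_0)\le c\left(\frac{\delta^2+\varepsilon}{\kappa^2}+\frac{\eta\tau}{\kappa}\right).$$

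Uniform payoff coverage corresponds to the shortest chords, $\tau=\delta$.

**Corollary 4.3.** *Suppose, as in [1, Corollary 4.4], that $\mathbb E_{v\sim\mathcal D_{\rm tr}(\cdot\mid x)}[v(x)v(x)^\top]\succeq\mu I$ on $\mathcal X$, with $\mu>0$. Then, for every $w$ and $x_0$, the least-curl fit satisfies*
$$\operatorname{Err}(w,x_0)\le c\left(\frac{\delta^2}{\mu}+\operatorname{curl}(C_\star)\,\frac{\delta}{\sqrt\mu}\right).$$

Summing the one-step bounds of [1] gives order $\delta/\sqrt\mu$. For $\delta\le\sqrt\mu$, Corollary 4.3 is never worse in order. For Hessian metrics it gives the square of that quantity.

**Prediction from one training game.** Condition (2) fails at an equilibrium of a lone training payoff. The next two results assume no coverage of any kind.

**Theorem 4.4.** *Suppose that some $v\in\mathcal V$ is the gradient of a $\lambda$-strongly concave function on an open convex set containing $\mathcal X$. Then, for every $w$ and $x_0$,*
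$$\operatorname{Err}(w,x_0)\le c_\lambda\big(\delta^2+\eta+\varepsilon\log(e+1/\varepsilon)\big).$$
*Here $c_\lambda$ may also depend on $\lambda$, and the last term is $0$ when $\varepsilon=0$.*

For consistency, the training dynamics need not converge at all.

**Theorem 4.5.** *Let $\mathcal X$ be convex with nonempty interior. Suppose that some $v\in\mathcal V$ has at most countably many Nash equilibria in $\mathcal X$. For every $\zeta>0$ there is $\zeta'>0$, depending only on $\zeta,v,\mathcal X,\mathcal C$, such that*
$$\delta+\varepsilon+\eta\le\zeta'\quad\Longrightarrow\quad\sup_{\mathcal X}\|\hat C-C_\star\|\le\zeta .$$
*In that case $\operatorname{Err}(w,x_0)\le c\zeta$ for every $w$ and $x_0$.*

Some condition on the equilibria is needed. The payoff $(-x_1,0)$ on a square centered at the origin has a segment of equilibria, and it does not distinguish $I$ from $\operatorname{diag}(1,2)$.

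**Lower bounds.** Call a quantity an *unavoidable error* if two responses satisfy Assumption 3.1, produce identical data, and have $w$-trajectories from a common initial state that separate by twice that quantity. Every predictor then makes at least this error for one of the two responses.

**Theorem 4.6.** *There are fixed values of $m,M,L_C,\Lambda,L_u$ and $c_0>0$ such that the following holds for $T=1$, all $\delta\le1/4$ and all $\eta\in[0,1]$, with responses of curl at most $\eta$.*

*(a) For $K=3$, there are three training payoffs satisfying the hypothesis of Corollary 4.3 with $\mu\ge c_0$ for which the error $c_0(\delta^2+\eta\delta)$ is unavoidable.*

*(b) For $K=3$, there is a single training payoff satisfying (2) with $\tau=1$ and $\kappa\ge c_0$ for which the error $c_0\eta$ is unavoidable. The same error is unavoidable for a single payoff satisfying the hypothesis of Theorem 4.4 with $\lambda=1$.*

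*(c) For $K=4$, there is an instance satisfying (1) with $\gamma_w\le2$ in which the error $c_0\delta t$ is unavoidable at every $t\le1$. Both responses are constant.*

Part (a) shows that Corollary 4.3 is sharp jointly in $\delta$ and $\eta$. Part (c) shows that directional coverage alone cannot give a better order, even at zero curl.

### 4.3 Practical Implementations

Suppose that each training payoff is observed only from a finite $\varrho$-net of $\mathcal X$, with endpoint errors at most $\sigma$. Choose a response of least curl among those that match every observation to within $\sigma$. The truth is feasible, so $\eta=\operatorname{curl}(C_\star)$. True and fitted chords are $c$-Lipschitz by (4) below, so
$$\varepsilon\le2\sigma/\delta+c\varrho .$$
Theorems 4.2, 4.4 and 4.5 therefore also apply to finite, noisy data.

## 5 Examples

We consider the two game classes used in [1], under replicator or projection dynamics and subject to Assumption 3.1. The least-curl fit then has $\eta=\varepsilon=0$. With one training payoff $v$, condition (1) applies only when $w(x)$ is a multiple of $v(x)$ at every state.

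**Potential congestion games.** The ring incidence matrix in [1] is the identity plus a cyclic shift, which is invertible for odd $K$. The potential is then strongly concave. Theorem 4.4 gives error $O(\delta^2)$ for every new payoff from one training game.

**Zero-sum cyclic games.** For odd $K$, the uniform state is the only interior equilibrium, so Theorem 4.5 applies on convex domains.

For a rate, fix $\tau$ and suppose that no arc $\{\Psi^v_t(x):t\le\tau\}$ with $x\in\Gamma$ lies in an affine hyperplane. By compactness, $\max_{t\le\tau}|\langle\xi,\Psi^v_t(x)-x\rangle|\ge\kappa_0|\xi|$ on $\Gamma$ for some $\kappa_0>0$. Rounding $t$ down to the sampling grid gives (2) with $\kappa=\kappa_0/(2\tau)$ once $\delta\le\kappa_0/(2M\Lambda)$.

The nonconstant orbits of rock–paper–scissors are strictly convex curves. This one game therefore gives error $O(\delta^2)$ on every test trajectory that avoids the uniform state.

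## 6 Conclusions

The curl of the metric determines how well a learned response transfers between games. Under uniform payoff coverage, the optimal worst-case trajectory error has order $\delta^2+\eta\delta$. For Hessian dynamics, a whole trajectory can be predicted to the order previously known for one step, and one suitable training game is enough.

## Appendix A: Omitted Proofs

Put $E=\hat C^{-1}-C_\star^{-1}$ and $\beta=\delta^2+\varepsilon$. The field $E$ is symmetric, bounded by $c$, and $c$-Lipschitz. For every payoff $u$,
$$g^u:=f^u-\hat f^u=\hat CEf^u.\tag{3}$$
The integral form of the flow and Grönwall's inequality give
$$|\chi^u_t-f^u|\le B_\star t,\qquad\operatorname{Lip}(\chi^u_t)\le(e^{Lt}-1)/t.\tag{4}$$
The same bounds hold for the fitted flow. For a Lipschitz curve $z$, write $\int_zE\,dx=\int E(z_\sigma)z'_\sigma\,d\sigma\in\mathbb R^d$.

### A.1 Three Lemmas

Fix $v\in\mathcal V$. For $x\in\mathcal X$, put $x_s=\Psi^v_s(x)$ and
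$$q_t(x)=\int_0^tE(x_s)\dot x_s\,ds .$$

**Lemma A.1.** *For $x\in\mathcal X$,*
$$\sup_{s\le\delta}|g^v(x_s)|\le c(\delta|v(x)|+\varepsilon),\tag{5}$$
$$\Big|\int_0^\delta g^v(x_s)\,ds\Big|+|q_\delta(x)|\le c(\delta^3|v(x)|+\delta\varepsilon).\tag{6}$$
*Consequently, $|q_t|\le ct\beta$ when $t$ is a multiple of $\delta$, and $|q_t|\le c\beta$ for all $t\le T$.*

*Proof.* Let $\hat x_s=\hat\Psi^v_s(x)$ and $\alpha=\delta|v(x)|+\varepsilon$. Along the flow of an $L$-Lipschitz field, speed grows by at most a factor $e^{Ls}$. For $s\le\delta$, both paths therefore have speed at most $c|v(x)|$, and $|v(x_s)|\le c|v(x)|$. Hence
$$|x_\delta-x-\delta f^v(x)|+|\hat x_\delta-x-\delta\hat f^v(x)|\le c\delta^2|v(x)|.$$
Since $|x_\delta-\hat x_\delta|\le\delta\varepsilon$, we get $|g^v(x)|\le c\alpha$. Applying this at $x_s\in\mathcal X$ proves (5).

Next,
$$x_t-\hat x_t=\int_0^tg^v(x_s)\,ds+\int_0^t\big(\hat f^v(x_s)-\hat f^v(\hat x_s)\big)\,ds .$$
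Grönwall's inequality gives $|x_t-\hat x_t|\le c\delta\alpha$ for $t\le\delta$. At $t=\delta$, the same identity then gives
$$\Big|\int_0^\delta g^v(x_s)\,ds\Big|\le\delta\varepsilon+c\delta^2\alpha .$$
By (3), $q_\delta(x)=\int_0^\delta\hat C(x_s)^{-1}g^v(x_s)\,ds$. Replacing $\hat C(x_s)^{-1}$ by $\hat C(x)^{-1}$ changes this by at most $c\delta^2\alpha$. This proves (6).

For the last assertions, sum (6) using $q_{t+s}(x)=q_t(x)+q_s(x_t)$. By (5), an incomplete final step contributes at most $c\delta(\delta+\varepsilon)\le c\beta$. ∎

The next lemma transfers these estimates to arbitrary curves.

**Lemma A.2.** *Let $z:[0,\ell]\to\mathcal X$ be 1-Lipschitz, and let $t>0$. Put*
$$Z(\sigma,s)=\Psi^v_s(z_\sigma),\qquad y_\sigma=Z(\sigma,t),\qquad J=\int_0^t\!\!\int_0^\ell|\partial_\sigma Z|\,d\sigma\,ds .$$
*Then*
$$\Big|\int_zE\,dx-\int_yE\,dx-q_t(z_0)+q_t(z_\ell)\Big|\le c\eta J.\tag{7}$$
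*If $t\le T$ is a multiple of $\delta$, then also*
$$\Big|\int_0^\ell\big\langle\chi^v_t(z_\sigma),E(z_\sigma)z'_\sigma\big\rangle\,d\sigma\Big|\le c\big(\beta(1+\ell)+\eta t\ell\big).\tag{8}$$

*Proof.* First let $E$ be any smooth symmetric field and $Z$ any smooth map of the rectangle, with bottom edge $z$ and top edge $y$. Read $q_s(z_\sigma)$ as $\int_0^sE(Z)\partial_sZ$. Put
$$R=(\partial_aE)b-(\partial_bE)a\qquad\text{with }a=\partial_\sigma Z,\ b=\partial_sZ .$$
The product rule gives
$$\partial_\sigma(E\partial_sZ)-\partial_s(E\partial_\sigma Z)=R,\tag{9}$$
$$\partial_\sigma\langle y-Z,E\partial_sZ\rangle-\partial_s\langle y-Z,E\partial_\sigma Z\rangle=\langle y',E\partial_sZ\rangle+\langle y-Z,R\rangle.\tag{10}$$
In (10), the terms $-\langle\partial_\sigma Z,E\partial_sZ\rangle$ and $\langle\partial_sZ,E\partial_\sigma Z\rangle$ have cancelled because $E$ is symmetric.

Integrating (9) over the rectangle shows that the vector on the left of (7) equals $\iint R$. Integrating (10) gives
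$$\int_0^\ell\langle y-z,E(z)z'\rangle\,d\sigma=I(0)-I(\ell)+\int_0^\ell\langle y',q_t(z)\rangle\,d\sigma+\iint\langle y-Z,R\rangle,\tag{11}$$
where, by integration by parts in $s$,
$$I(\sigma):=\int_0^t\langle y-Z,E\partial_sZ\rangle\,ds=\int_0^t\langle\partial_sZ,q_s(z_\sigma)\rangle\,ds .$$

Both integrated identities persist for Lipschitz $Z$. To see this, extend $Z$ to a Lipschitz map of the plane and mollify it. The approximations converge uniformly, their gradients converge boundedly almost everywhere, and their tangential derivatives on each edge converge weak-$*$ in $L^\infty$. Every term passes to the limit.

Now take the given $Z$, whose image lies in $\mathcal X$, and mollify the given $E$. Mollification preserves symmetry. For small radii it also preserves the curl bound near $\mathcal X$, so
$$|R|\le2\eta M\Lambda|\partial_\sigma Z| .$$
Since $|y-Z|\le M\Lambda t$, the two integrals involving $R$ are bounded by $c\eta J$ and $c\eta tJ$. All other terms converge because the mollified fields converge uniformly. This proves (7), and it proves (11) with the last term replaced by a remainder of size at most $c\eta tJ$.

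If $t\le T$ is a multiple of $\delta$, then $|y'|\le c$ and $J\le ct\ell$. Lemma A.1 gives $|I|\le ct\beta$ and $|q_t|\le ct\beta$. Dividing (11) by $t$ proves (8). ∎

**Lemma A.3.** *Let $x_t=\Psi^w_t(x_0)$ and $Q_t=\int_0^tE(x_s)\dot x_s\,ds$. Then $\operatorname{Err}(w,x_0)\le c\sup_{t\le T}|Q_t|$.*

*Proof.* By (3),
$$x_t=x_0+\int_0^t\hat f^w(x_s)\,ds+\int_0^t\hat C(x_s)\dot Q_s\,ds .$$
Integration by parts bounds the last integral by $(M+L_CM\Lambda T)\sup_{s\le T}|Q_s|$. Subtract the integral equation for $\hat\Psi^w_t(x_0)$ and apply Grönwall's inequality. ∎

### A.2 Proof of Theorem 4.1

*Training velocities.* Fix $v\in\mathcal V$ and $x\in\mathcal X$. Let $x_s$ and $\hat x_s$ be the true and fitted $v$-trajectories from $x$, and put $D_s=x_s-\hat x_s$. Since $\varepsilon=0$, we have $D_0=D_\delta=0$ and
$$D_{s+\delta}=\hat\Psi^v_\delta(x_s)-\hat\Psi^v_\delta(\hat x_s).$$
By (4), $|D_{s+\delta}-D_s|\le(e^{L\delta}-1)|D_s|$. Divide by $s$, let $s\downarrow0$, and use (5):
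$$|g^v(x_\delta)-g^v(x)|\le(e^{L\delta}-1)|g^v(x)|\le c\delta^2 .$$
The function $s\mapsto g^v(x_s)$ has Lipschitz constant $2LM\Lambda=4B_\star$. Thus, for $s\le\delta$,
$$|g^v(x_s)-g^v(x)|\le4B_\star\min\{s,\delta-s\}+c\delta^2 .$$
Averaging over $s\in[0,\delta]$ and using (6) gives
$$|\hat C(x)E(x)f^v(x)|=|g^v(x)|\le B_\star\delta+c\delta^2.\tag{12}$$

*Chords.* Suppose $\gamma'>0$. Let $x\in\Gamma$, and let $t\le\tau$ be a positive multiple of $\delta$. For a unit vector $\xi$, apply (8) to $z_\sigma=x+\sigma\xi$ with $\ell=\delta$. Since $E$ is symmetric and $E\chi^v_t$ is $c$-Lipschitz,
$$\delta\,|\langle E(x)\chi^v_t(x),\xi\rangle|\le c(\delta^2+\eta\tau\delta).$$
Hence $|\hat C(x)E(x)\chi|\le c(\delta+\eta\tau)$ for all $\chi\in\mathcal H_\tau(x)$.

This bound and (12) extend to the absolutely convex hulls. By (3), $|g^w|$ is therefore bounded on $\Gamma$ by the bracket in the theorem. Grönwall's inequality finishes the proof. ∎

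### A.3 Proof of Theorem 4.2

Parametrize $\Gamma$ by the 1-Lipschitz curve $z_\sigma=\Psi^w_{\sigma/(M\Lambda)}(x_0)$, for $0\le\sigma\le M\Lambda T$. By (4), all chord fields with $t\le\tau$ have Lipschitz constant at most $L'=Le^{LT}$. Chords have norm at most $M\Lambda$, so $\kappa\le M\Lambda$. We can therefore split the parameter interval into at most $c/\kappa$ pieces, each of length at most $\kappa/(2L')$.

Fix a piece $[a,a+\ell]$. Put $P_\sigma=\int_a^\sigma E(z)z'$, and let $P^*$ be the maximum of $|P_\sigma|$ on the piece. For each chord field $\chi=\chi^v_t$ used in $\mathcal H_\tau$,
$$\langle\chi(z_\sigma),P_\sigma\rangle=\int_a^\sigma\langle\chi(z),E(z)z'\rangle+\int_a^\sigma\langle(\chi\circ z)',P\rangle .$$
By (8), the first integral has absolute value at most $c(\beta+\eta\tau\ell)$. The second has absolute value at most $L'\ell P^*\le\kappa P^*/2$. Taking the supremum over $\chi$ and $\sigma$ and using (2) gives
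$$\kappa P^*\le c(\beta+\eta\tau\ell)+\tfrac12\kappa P^* .$$
Thus $P^*\le c(\beta+\eta\tau\ell)/\kappa$. Summing over the pieces,
$$\sup_{t\le T}|Q_t|\le c\left(\frac{\beta}{\kappa^2}+\frac{\eta\tau}{\kappa}\right).$$
Lemma A.3 completes the proof. ∎

### A.4 Proof of Corollary 4.3

For a unit vector $\xi$,
$$\mathbb E\langle\xi,f^v(x)\rangle^2=\mathbb E\langle C_\star(x)\xi,v(x)\rangle^2\ge m^2\mu .$$
By (4), $\sup_v|\langle\xi,\chi^v_\delta(x)\rangle|\ge m\sqrt\mu-B_\star\delta$.

If $B_\star\delta\le m\sqrt\mu/2$, apply Theorem 4.2 with $\tau=\delta$ and $\kappa=m\sqrt\mu/2$. Otherwise $\delta^2/\mu>m^2/(4B_\star^2)$, and the trivial bound $\operatorname{Err}\le2M\Lambda T$ suffices. ∎

### A.5 Proof of Theorem 4.4

*The training flow contracts.* Write $v=\nabla V$. Along a $v$-trajectory $x_t$ in $\mathcal X$, put $W_t=\max_{\mathcal X}V-V(x_t)$. Strong concavity gives $0\le W_t\le|v(x_t)|^2/(2\lambda)$, so
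$$\dot W_t\le-m|v(x_t)|^2\le-2m\lambda W_t .$$
By Cauchy–Schwarz, $\int_j^{j+1}|v(x_t)|\,dt\le(W_j/m)^{1/2}$. These terms decay geometrically, and hence $\int_0^\infty|v(x_t)|\,dt\le c_\lambda$.

Let $x_t$ and $y_t$ be two such trajectories. Put $G=C_\star^{-1}$, $\xi=x_t-y_t$ and $N_t=\langle G(x_t)\xi,\xi\rangle$. Then $mN_t\le|\xi|^2\le MN_t$, and
$$G(x_t)\dot\xi=v(x_t)-v(y_t)+\big(G(y_t)-G(x_t)\big)f^v(y_t).$$
Also $\|\frac d{dt}G(x_t)\|\le c|v(x_t)|$ almost everywhere. It follows that
$$\dot N_t\le\big(-2\lambda m+c|v(x_t)|+c|v(y_t)|\big)N_t .$$
Therefore
$$|\Psi^v_t(x)-\Psi^v_t(y)|\le c_\lambda e^{-\lambda mt}|x-y|\qquad(x,y\in\mathcal X).\tag{13}$$
Take $y=\Psi^v_s(x)$, divide by $s$, and let $s\downarrow0$. This gives $|v(\Psi^v_t(x))|\le c_\lambda e^{-\lambda mt}$. Summing (6) along the trajectory now yields
$$|q_t|\le c_\lambda\delta^2+ct\varepsilon\qquad\text{for every multiple $t$ of $\delta$.}\tag{14}$$

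*Transfer.* Let $z$ be any initial arc of $\Gamma$, parametrized as in Section A.3, and apply (7). By (13), $J\le c_\lambda$ and the curve $y$ has length at most $c_\lambda e^{-\lambda mt}$. With (14), this gives
$$\Big|\int_zE\,dx\Big|\le c_\lambda\big(e^{-\lambda mt}+\delta^2+t\varepsilon+\eta\big)$$
for every multiple $t$ of $\delta$.

If $\varepsilon=0$, let $t\to\infty$. Otherwise take the first multiple of $\delta$ above $\log(e+1/\varepsilon)/(\lambda m)$. Lemma A.3 completes the proof. ∎

### A.6 Proof of Theorem 4.5

We need the following case of the lemma of Hartman and Nirenberg [6]. We include a proof for completeness.

**Lemma A.4.** *Let $D\subset\mathbb R^d$ be open and convex, and let $\phi\in C^2(D)$. Suppose that the rank of $\nabla^2\phi$ attains its maximum over $D$ at $\bar x$, and put $N=\ker\nabla^2\phi(\bar x)$. Then $\ker\nabla^2\phi=N$ throughout $(\bar x+N)\cap D$. In particular, $\nabla\phi$ is constant there.*

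*Proof.* We may assume $0<\dim N<d$. Let $S$ be the set of points of $(\bar x+N)\cap D$ where the kernel equals $N$. Use coordinates $(a,b)\in N^\perp\times N$ centered at a point of $S$.

The block $\phi_{aa}$ is invertible there, so $(p,b)=(\phi_a,b)$ are local $C^1$ coordinates. Since the rank is maximal, $\phi_b=F(p)$ for a $C^1$ function $F$. At the central value $p_0$ we have $DF(p_0)=\phi_{ba}\phi_{aa}^{-1}=0$.

The function $\phi^*=\langle p,a\rangle-\phi$ satisfies $d\phi^*=\langle a,dp\rangle-\langle F(p),db\rangle$. Hence $\phi^*(p,b)=\phi^*(p,0)-\langle F(p),b\rangle$. Differentiating in $p$ gives
$$a(p,b)=a(p,0)-DF(p)^\top b .$$
This has two consequences. First, $a(p_0,b)=0$, so $\nabla\phi$ is locally constant along $\bar x+N$, and $S$ is relatively open. Second, $\phi_{aa}^{-1}=\partial_pa(p_0,b)$ is locally affine in $b$ on $S$.

Suppose that a segment from $\bar x$ in $(\bar x+N)\cap D$ has a first point outside $S$. Before that point, $\phi_{aa}^{-1}$ is affine along the segment and hence bounded. By continuity, at that point $\phi_{aa}$ is invertible and $\nabla^2\phi$ annihilates $N$. The point thus lies in $S$, a contradiction. ∎

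*Proof of Theorem 4.5.* Suppose that the implication fails for some $\zeta$. Then there is a sequence of pairs of responses, with $\delta+\varepsilon+\eta\to0$, whose uniform distance on $\mathcal X$ exceeds $\zeta$. By Arzelà–Ascoli, a subsequence converges locally uniformly to a pair, which we again call $C_\star,\hat C$.

The set $\mathcal X$ is forward invariant for the limiting field $f^v$. By (3) and (5), $Ef^v=0$ on $\mathcal X$. On $D=\operatorname{int}\mathcal X$, the field $E$ has zero curl and is not identically zero. Since $D$ is convex and $E$ is symmetric, two applications of the Poincaré lemma give $E=\nabla^2\phi$ on $D$. The gradient $\nabla\phi$ is Lipschitz and extends continuously to $\mathcal X$.

Let $O\subset D$ be the open set where $E$ has maximal rank. This rank is positive, so $\nabla\phi$ is nonconstant on a ball in $O$. Hence $\nabla\phi(O)$ is uncountable.

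Fix $\bar x\in O$, and put $N=\ker E(\bar x)$ and $A=\bar x+N$. By Lemma A.4 and $Ef^v=0$, the field $f^v$ is tangent to $A$ on $A\cap D$. Each $\Psi^v_t$ is a homeomorphism of $\mathbb R^d$ that maps $\mathcal X$ into itself, so it maps $D$ into itself. Uniqueness of solutions now shows that $A\cap D$ is forward invariant. So is its closure $A\cap\mathcal X$, which is compact and convex.

By Brouwer's theorem, $\Psi^v_t$ has a fixed point in $A\cap\mathcal X$ for every $t>0$. At such a point $|f^v|\le B_\star t$, by (4). Letting $t\downarrow0$ produces a Nash equilibrium of $v$ in $A\cap\mathcal X$.

The gradient $\nabla\phi$ is constant on $A\cap\mathcal X$. Thus every value in the uncountable set $\nabla\phi(O)$ is attained at a Nash equilibrium. This contradicts countability.

The bound on $\operatorname{Err}$ follows from $|g^w|\le\Lambda\zeta$ on $\mathcal X$ and Grönwall's inequality. ∎

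### A.7 Proof of Theorem 4.6

We construct the examples in a fixed bounded region. The rescaling $u\mapsto su(\cdot/s)$, $C\mapsto C(\cdot/s)$, with a small fixed $s$, places them inside the simplex. It multiplies the curl by $1/s$, which we offset by starting from $s\eta$. Below, $\gtrsim$ hides absolute constants.

Use polar coordinates, with unit vectors $e_r,e_\theta$, and set
$$\mathcal X=\{1\le r\le2\},\qquad\Omega=\{1/2<r<3\},\qquad n=\lceil2\pi/\delta\rceil,\qquad\omega=\frac{2\pi}{n\delta}\in[\tfrac12,1],\qquad\nu=\frac\eta2 .$$
Payoffs and nonconstant metric perturbations are extended beyond $\Omega$ by a fixed smooth cutoff supported close to $\Omega$. Define
$$v_0=\omega re_\theta,\qquad v_1=(1-r)e_r,\qquad v_2=(2-r)e_r .$$
In each example, the first response is $I$.

**Part (a).** The uniform distribution on $\{v_0,v_1,v_2\}$ satisfies the coverage condition with $\mu=1/12$. Let the second metric be
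$$G=I+\frac br\,e_\theta e_\theta^\top,\qquad b=\frac{\cos n\psi}{n},\qquad\psi=\theta-\nu r .$$
It is positive definite and Lipschitz, uniformly in $\delta$ and $\eta$. The vector-valued form $(G-I)\,dx=b\,e_\theta\,d\theta$ has exterior derivative $\partial_rb\;e_\theta\,dr\wedge d\theta$. The curl is therefore $\sup_\Omega|\partial_rb|/r\le2\nu=\eta$.

Under $G$, a payoff $u_re_r+u_\theta e_\theta$ gives $\dot r=u_r$ and $(r+b)\dot\theta=u_\theta$. The flows of $v_1$ and $v_2$ are thus the same for both responses. Under $v_0$, the radius is constant, and $r\psi+n^{-2}\sin n\psi$ grows at rate $\omega r$. This expression is strictly increasing in $\psi$, so $\psi$ advances by exactly $2\pi/n$ in time $\delta$, as it does for the response $I$. The data coincide, and all these flows preserve $\mathcal X$.

First take $w=v_0/4$, starting at $r=1$, $\psi=0$. At time $\delta$, the first response gives $\psi=\pi/(2n)$. The second gives the solution of
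$$\psi+n^{-2}\sin n\psi=\pi/(2n).$$
The left side has derivative at most $2$, and it exceeds the right side by $n^{-2}$ at $\psi=\pi/(2n)$. The two angles therefore differ by at least $n^{-2}/2\gtrsim\delta^2$.

Next take $w=(2-r)(e_r+\nu re_\theta)$ with the same initial state. Both responses give $r=2-e^{-t}$. The first keeps $\psi=0$, while the second gives
$$\frac{d\psi}{dr}=-\frac{\nu b}{r+b}.$$
Here $|d(n\psi)/dr|\le1$, so $|n\psi|\le1$ and $b\ge1/(2n)$. Consequently $|\psi|\ge\nu(r-1)/(6n)$, which is $\gtrsim\eta\delta$ at $t=1$.

One of these two payoffs gives a separation $\gtrsim\delta^2+\eta\delta$.

**Part (b).** Train on $v_0$ alone. The chords at times $\delta$ and $\delta\lfloor1/\delta\rfloor$ have lengths $\gtrsim1$, and the angle between them lies in $[1/8,1/2]$. Thus (2) holds with $\tau=1$ and $\kappa\gtrsim1$.

The metric $I+\nu e_re_r^\top$ has curl $\sup_\Omega\nu/r=\eta$ and the same $v_0$-flow as $I$. Under $w=v_2$, starting at $r=1$, the two radii are $2-e^{-t}$ and $2-e^{-t/(1+\nu)}$. At $t=1$ they differ by $\gtrsim\eta$.

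For the potential game, let $\mathcal X$ be the closed unit disc, let $\Omega$ be the open disc of radius $2$, and take $v=-x$. The metric $I+(\eta/6)r^2e_\theta e_\theta^\top$ is polynomial in $x$. It has curl $\sup_\Omega\eta r/2=\eta$ and the same $v$-flow as $I$. Under $w=re_\theta$, the two angular speeds on the unit circle are $1$ and $1/(1+\eta/6)$. The separation at $t=1$ is again $\gtrsim\eta$.

**Part (c).** Take the annulus times $[-1,1]$, with third coordinate $z$, and the responses $\operatorname{diag}(1,1,k)$ for $k\in\{1,2\}$. Train on $v_2$ and on
$$v=v_0+\delta\cos\big(n(\theta-r)\big)(1-z^2)\,e_z .$$
This payoff is uniformly Lipschitz because $n\delta\le2\pi+1$. Under $v$ we have $\dot r=0$, $\dot\theta=\omega$, and
$$\frac d{dt}\operatorname{artanh}z=k\delta\cos\big(n(\theta-r)\big)\qquad(|z|<1).$$
The right side integrates to zero over any time interval of length $\delta$, and the faces $z=\pm1$ are invariant. The data are therefore independent of $k$.

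The payoff $w=(2-r)v+\omega v_2$ preserves the domain. It satisfies (1) for the uniform distribution on $\{v,v_2\}$, with $\gamma_w\le2$. Starting from $r=\theta=1$ and $z=0$, we have $\theta=r=2-e^{-\omega t}$, and so
$$z_t=\tanh\Big(k\delta\int_0^te^{-\omega s}\,ds\Big).$$
The values for $k=1$ and $k=2$ differ by $\gtrsim\delta t$ for all $t\le1$. ∎

## Appendix B: Limitations

The second-order results use a positive definite response and training payoffs observed throughout $\mathcal X$, or on a fine net of it. Theorem 4.5 gives no rate. The lower bounds establish sharpness in $\delta$ and $\eta$ for Corollary 4.3, and in $\eta$ for Theorem 4.4. We do not claim that the dependence on $\kappa$, $\mu$, $T$ or the noise level is optimal. The least-curl fit is defined by an infinite-dimensional optimization problem, whose computational cost we have not studied.
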